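# The Nonstochastic Multi-fidelity Multi-armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-fidelity bandit, each arm has cheap approximations whose means are close to its true mean. We ask what such a guarantee is worth when rewards change arbitrarily over time, so that only running averages are close. We determine the minimax regret, up to logarithmic factors, for every number of arms and every sequence of costs and biases. It is the stationary rate plus one new term, governed by the geometric mean of one fidelity's bias and the next fidelity's statistical error. The rate is attained by MF-EXP, an algorithm that uses different fidelities at different time scales. With stationary rewards, one well chosen fidelity is minimax optimal. Here, two fidelities together can be polynomially better than either alone. When cost is a power of accuracy, every additional fidelity strictly improves the best attainable regret exponent.

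## 1 Introduction

The multi-fidelity bandit of Kandasamy et al. [1] models experiments that have cheap, biased substitutes. Each of $K$ arms can be played at $M$ fidelities. Fidelity $m$ costs $\lambda^{(m)}$, and its mean is within $\zeta^{(m)}$ of the true mean. Their running example is an advertisement, whose performance can be estimated from a short display or from a single region. Rewards in that model are i.i.d., so each bias is a fixed number.

Click rates change over time, however. A region in another time zone, or a simulator fitted to last week's traffic, may track the long run average closely and be badly wrong at any given moment. We therefore let the reward sequences be arbitrary and keep only the assumption on means: the running average at fidelity $m$ stays within $\zeta^{(m)}$ of the true running average. A cheap fidelity still reveals which arms have done well so far. But a strategy that follows it can be led to change arms at the wrong moments.

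Consider two arms and a capital of $\Lambda$. Suppose the cheap fidelity has negligible cost and bias $\zeta$. Let $\varepsilon=\sqrt{\lambda^{(2)}/\Lambda}$ be the statistical error of the exact fidelity, with $\zeta\le\varepsilon\le1$. With stationary rewards, the minimax regret per unit of capital is about $\zeta$. In our setting the exact fidelity alone gives $\varepsilon$, and the cheap one alone gives $\sqrt\zeta$. We show that the optimal rate is
$$\sqrt{\zeta\varepsilon}.$$
So the expensive fidelity helps even when it is too noisy to improve the estimate of any arm's overall average. Our main contributions are the following.

1. A **formalism** for multi-fidelity bandits with arbitrary reward sequences and biases that are bounded only on average.
2. An **algorithm**, MF-EXP. It runs exponential weights on one cheap fidelity, and recovers the resulting losses by following short term trends at the higher fidelities.
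3. A **characterisation** of the minimax regret for all costs and biases, up to logarithmic factors that do not depend on $M$. From it we derive the exact regret exponent attainable with any given number of fidelities under power law costs.

### Related Work

Work following [1] treats best arm identification and another notion of regret [2, 3, 4], with stationary rewards. Lu et al. [5] let the low fidelity improve with use. Their target is stationary, and they bound the sum of the absolute biases.

The nonstochastic bandit is due to Auer et al. [6], and versions with noisy feedback appear in [7, 8]. The closest result we know is that of Bar-On and Mansour [9]. They bound full information regret in terms of the errors in the observed cumulative losses. For one noiseless feedback channel, this gives the rate $\sqrt\zeta$ above. Their bandit bounds use the errors at individual steps, which may all be of constant size here. Rakhlin and Sridharan [10] combine bandit feedback with delayed full information. Neither paper considers a choice between channels that trade bias against noise.

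Several ingredients of our proofs are borrowed. Exponential weights with importance sampling and the stationary lower bound come from [6]. Lazy updating appears in [11], and block constructions are standard for delayed feedback [12]. It is known in finance that a trend follower earns the difference between long and short term realised variance [13]. We estimate trends on dyadic blocks, as in the binary counter of [14], and assign accuracies to levels in the spirit of multilevel Monte Carlo [15].

## 2 The Nonstochastic $K$-armed Multi-fidelity Bandit

We identify capital with time, as in the advertising example of [1]. There are $K\ge2$ arms and steps $t=1,\dots,\Lambda$, where $\Lambda\ge2$. The costs and bias bounds are known and satisfy
$$1\le\lambda^{(1)}<\dots<\lambda^{(M)},\qquad 1=\zeta^{(0)}\ge\zeta^{(1)}\ge\dots\ge\zeta^{(M)}=0,$$
where $\zeta^{(0)}$ is a convention. Before play begins, an adversary fixes means $\mu^{(m)}_{k,t}\in[0,1]$. The true means are $\mu_{k,t}=\mu^{(M)}_{k,t}$.

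**Assumption 1.** For all $k,m,t$, we have $\big|\frac1t\sum_{s\le t}(\mu^{(m)}_{k,s}-\mu_{k,s})\big|\le\zeta^{(m)}$.

Imposing this only at $t=\Lambda$ would make the lower fidelities useless. They could stay constant for the first half of the game and replay that half afterwards.

At step $t$ the strategy chooses an arm $I_t$ and a fidelity $m_t$. It observes
$$X_t=\mu^{(m_t)}_{I_t,t}+\sqrt{\lambda^{(m_t)}}\,Z_t,$$
where the $Z_t$ are independent standard Gaussians. Spending $\lambda^{(m)}$ steps on one arm at fidelity $m$ and averaging gives an observation of unit variance. This is one Gaussian play in the sense of [1]. Our protocol differs in allowing a play to be interrupted.

**Regret:** As in [1], each unit of capital earns the true mean of the chosen arm, whichever fidelity is observed. Thus
$$R(\Lambda)=\max_k\sum_{t=1}^\Lambda\mu_{k,t}-\sum_{t=1}^\Lambda\mu_{I_t,t}.$$
When the means do not depend on $t$, this is the cost weighted regret of [1].

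**Notation:** We write $\mu^{(m)}_t$ and $\mu_t$ for the vectors of means, and $[x]_b$ for $x$ clipped to $[-b,b]$. The statistical error of fidelity $m$ is $\varepsilon^{(m)}=\min\{1,\sqrt{\lambda^{(m)}/\Lambda}\}$. Our results are stated in terms of
$$\alpha=\max_{1\le m\le M}\min\Big\{\zeta^{(m-1)},\sqrt K\varepsilon^{(m)}\Big\},\qquad \beta=\max_{1\le m\le M}\min\Big\{\varepsilon^{(m)},\sqrt{\zeta^{(m-1)}\varepsilon^{(m)}}\Big\},\qquad \rho=\max\{\alpha,\beta\}.$$

## 3 The Multi-Fidelity Exponential Weights (MF-EXP) Algorithm

Exponential weights on a cheap fidelity can lose reward to the bias each time the weights move. We move a weight mainly in response to a large swing in that arm's cumulative reward. A large swing is a trend, and a second procedure can profit from it while it happens. MF-EXP is tuned so that this profit pays for the loss.

Set
$$\Gamma=\rho\Lambda,\qquad L=\log(K\Lambda),\qquad n=\lceil\log_2\Lambda\rceil,\qquad h=10^5nL\Gamma,\qquad \eta=10^{-5}/h.$$
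The constants are not optimised. If $h\ge\Lambda$ the algorithm plays arbitrarily, so assume $h<\Lambda$. In particular $\rho\le1/2$.

**Choice of fidelities:** Let $i\ge1$ be the first fidelity with $\zeta^{(i)}\le\rho$. Whenever $\rho<1$,
$$K\lambda^{(i)}\le\rho^2\Lambda,\qquad\qquad \zeta^{(m-1)}\varepsilon^{(m)}\le\rho^2\quad\text{for all }m>i.\tag{1}$$
Indeed, $\zeta^{(i-1)}>\rho\ge\alpha$ forces $\sqrt K\varepsilon^{(i)}\le\rho$. For $m>i$, the bound $\beta\le\rho$ gives either the second claim or $\varepsilon^{(m)}\le\rho$. The latter also implies the claim, since $\zeta^{(m-1)}\le\rho$. Note that (1) gives $\rho^2\Lambda\ge1$.

For each *level* $j=0,\dots,n-1$, define
$$m(j)=\max\{m:\ 2^j\lambda^{(m)}\le\Gamma^2\}.$$
This is the best fidelity whose noise over $2^j$ steps has standard deviation at most $\Gamma$. By (1), $m(j)\ge i$. If $m(j)<M$, then $\varepsilon^{(m(j)+1)}\ge\min\{1,\rho\sqrt{\Lambda/2^j}\}$. Using (1) again, in all cases
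$$\zeta^{(m(j))}\Lambda\le\rho^2\Lambda+\rho\sqrt{2^j\Lambda}.\tag{2}$$

**Screening:** Each arm has a weight $w_t(k)$ and its own partition of time into *epochs*, during which that weight is constant. We write $w_e$ for the weight of epoch $e$ and $\ell_e$ for its length. Epochs are grouped into *phases*, which are common to all arms.

> **Algorithm 1: MF-EXP**
>
> Set all weights to $1/K$, start a phase, and open an epoch for each arm. For $t=1,\dots,\Lambda$:
>
> 1. Let $W_t=\sum_kw_t(k)$, $p_t=w_t/W_t$ and $q_t(k)=(1-\rho)p_t(k)+\rho/K$. Toss a fair coin $S_t\in\{0,1\}$.
> 2. If $S_t=1$ (a *screening step*), play $I_t\sim q_t$ at fidelity $i$. For all $k$, set $\hat y_t(k)=2X_t\big(\mathbb 1\{I_t=k\}-p_t(I_t)\big)/q_t(I_t)$.
> 3. If $S_t=0$ (a *momentum step*), play according to Algorithm 2 and set $\hat y_t=0$.
> 4. For the open epoch $e$ of each arm $k$, let $\hat y(e)$ be the sum of $\hat y_s(k)$ over its steps so far. The epoch *fires* if $|\hat y(e)|\ge h$. Otherwise it *expires* if it has lasted at least $w_eK\Lambda$ steps. Close the epochs that fire or expire.
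> 5. The phase ends if $t=\Lambda$, or if the epochs that have fired or expired during it have total weight at least $1$. In that case close all remaining epochs.
> 6. For each epoch $e$ just closed, multiply the weight of its arm by $\exp(\eta[\hat y(e)]_{2h})$. If the phase has ended, rescale the weights to sum to $1$ and start a new phase. Replace each closed epoch by a new one.

**Momentum:** At the start of each phase, draw $U$ uniformly from $[0,3)$. As the epochs of the phase open, lay intervals of length $w_e$ end to end from $0$, breaking ties by arm index. The epoch whose interval contains $U$, if any, is *marked*. The intervals fit in $[0,3)$ by Lemma 5.

Number the steps of a marked epoch $u=0,1,\dots$. The level $j$ *blocks* are the intervals $[b2^j,(b+1)2^j)$. A block is a *right block* if $b$ is odd, and its *sibling* is then the block just before it. If step $t$ lies in a right block of level $j$, let $J_j(t)$ be the sibling. Otherwise let $J_j(t)=\emptyset$. By binary expansion, the sets $J_j(t)$ partition the earlier steps of the epoch, and their levels decrease with time.

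> **Algorithm 2: A momentum step**
>
> If $t$ is in no marked epoch, play $I_t\sim p_t$ at fidelity $i$. Otherwise let $k$ be the arm of the marked epoch.
>
> 1. With $\kappa_j=2-j/n$, compute
> $$A_t=\sum_{j=0}^{n-1}\kappa_j\sum_{s\in J_j(t)}\hat g_{j,s},\qquad \pi_t=\frac12+\frac{[A_t]_{10h}}{40h}\in\Big[\frac14,\frac34\Big].$$
> 2. Draw a uniform level $j_t$ and an independent $V_t\sim\mathrm{Bernoulli}(\pi_t)$. At fidelity $m(j_t)$, play $k$ if $V_t=1$, and play a draw from $p_t$ if $V_t=0$.
> 3. For all $j$, set $\hat g_{j,t}=2n\,\mathbb 1\{j_t=j\}\,X_t\Big(\dfrac{V_t}{\pi_t}-\dfrac{1-V_t}{1-\pi_t}\Big)$.
>
> At screening steps, $\hat g_{j,t}=0$.

Here $A_t$ is a weighted estimate of how far arm $k$ has outperformed the mixture during the epoch. Short blocks are measured at accurate, noisy fidelities. Long blocks are measured at cheap, biased ones.

## 4 Analysis

### 4.1 Regret Bound for MF-EXP

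**Theorem 1.** *There is a universal constant $C$ such that, on every instance satisfying Assumption 1, MF-EXP has*
$$\mathbb E[R(\Lambda)]\le C\,\rho\Lambda\,\log K\,\log\Lambda\,\log(K\Lambda).$$
*The bound also holds under the weaker assumption that $|\sum_{s\le t}(\mu^{(m)}_{k,s}-\mu_{k,s})|\le\zeta^{(m)}\Lambda$ for all $k,m,t$.*

The proof is in Appendix A, which also gives a version that does not know $\Lambda$. No condition on the spacing of the costs or biases is needed.

### 4.2 Lower Bound

**Theorem 2.** *Fix any $K$, $\Lambda$, costs and bias bounds. For every strategy, some instance satisfying Assumption 1 has*
$$\mathbb E[R(\Lambda)]\ge\rho\Lambda/150.$$
*Moreover, some stationary instance has $\mathbb E[R(\Lambda)]\ge3\alpha\Lambda/32$.*

Hence the minimax regret is $\rho\Lambda$ up to logarithmic factors. The lower bound applies in particular to strategies that never interrupt a play.

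Let us compare this with the case where the bias is at most $\zeta^{(m)}$ at every step, which includes stationary rewards. Suppose $\alpha<1$, and take the first fidelity $m$ with $\zeta^{(m)}\le\alpha$. As in (1), it has $\sqrt K\varepsilon^{(m)}\le\alpha$. Treating it as exact changes the regret by at most $2\alpha\Lambda$. Theorem 1 with a single fidelity then gives regret $\tilde O(\alpha\Lambda)$, which matches Theorem 2. So one fidelity suffices in that case, and $\beta$ is the price of knowing the bias bound only on average. This price does not depend on $K$.

## 5 Proof Sketches

### 5.1 Theorem 1

Let $P$ be the number of phases. We show that the distributions $p_t$ have regret at most $O(h\log K)+2\cdot10^{-4}h\,\mathbb E[P]$ (Lemma 7). The momentum steps earn at least $h\,\mathbb E[P]/1920-h$ more than $p_t$ would (Lemma 9). The number of phases may be large, but it cancels from the total.

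For the second claim, let $g$ be the excess reward of the marked arm, and let $Q_j$ be the sum of its squared block sums at level $j$. Betting each sibling's sum on the right block that follows earns $(Q_{j+1}-Q_j)/2$. Summing over levels leaves about $Q_n/2$, half the square of the total swing.

The noise in the estimates enters linearly, so it costs nothing in expectation unless it causes clipping. The choice of $m(j)$ makes clipping very unlikely. Since the $\kappa_j$ decrease, the sum also retains $Q_j/(2n)$ at each level. This absorbs the bias, at the cost of the squared bias per block, up to logarithms. By (2), that cost totals about $\Gamma^2$ at each level.

### 5.2 Theorem 2

Fix $m$, and let one arm drift up or down in random blocks, at a rate of order $\varepsilon^{(m)}$. Fidelities $m$ and above are too noisy to profit much from the current direction. Fidelities below $m$ show the truth one block late. Assumption 1 allows blocks of length about $\Lambda\min\{1,\zeta^{(m-1)}/\varepsilon^{(m)}\}$. The best arm in hindsight gains the standard deviation of the resulting random walk, which gives the $m$th term of $\beta\Lambda$.

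## 6 Some Examples

**Two fidelities:** Take $K=2$, $\lambda^{(1)}=1$, $\zeta^{(1)}=\Lambda^{-1/2}$ and $\lambda^{(2)}=\Lambda^{1/2}$. Up to logarithms, the minimax regret is $\Lambda^{1/2}$ for stationary rewards and $\Lambda^{5/8}$ under Assumption 1. A strategy confined to either fidelity has worst case regret $\Omega(\Lambda^{3/4})$. To see this, apply Theorem 2 after deleting the first fidelity, or after raising $\lambda^{(2)}$ to $\Lambda$.

**Power law costs:** Suppose an approximation with bias $\zeta$ can be built at cost $\zeta^{-a}$ per play. The next result says how much is gained by building more of them.

**Corollary 3.** *Fix $K$, $a>0$ and an integer $F\ge1$. Consider problems with $F$ approximations satisfying $\lambda^{(m)}=(\zeta^{(m)})^{-a}$, and an exact fidelity of cost at least $\Lambda$. For the best choice of the approximations, the minimax regret is $\tilde\Theta(\Lambda^{1-r_F})$, where*
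$$r_F=\frac1{2a+2/s_F},\qquad s_F=\sum_{j=0}^{F-1}(a/2)^j.$$
*For stationary rewards it is $\tilde\Theta(\Lambda^{1-1/(a+2)})$, for every $F$.*

The sequence $r_F$ is strictly increasing. Its limit is $1/(a+2)$ for $a\le2$ and $1/(2a)$ for $a\ge2$. So no fixed number of fidelities is optimal. The stationary exponent can be approached if and only if $a\le2$. The table lists some values of the regret exponent $1-r_F$.

| $a$ | $F=1$ | $F=2$ | $F=3$ | $F\to\infty$ | stationary |
|---|---|---|---|---|---|
| 1 | 3/4 | 7/10 | 15/22 | 2/3 | 2/3 |
| 2 | 5/6 | 4/5 | 11/14 | 3/4 | 3/4 |
| 4 | 9/10 | 23/26 | 51/58 | 7/8 | 5/6 |

## 7 Conclusion

We determined, up to logarithmic factors, the minimax regret of a multi-fidelity bandit whose approximations are accurate only on average over time. In this setting the higher fidelities have a new use: they correct the timing of decisions made with cheaper ones.

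Our upper bound needs interruptible plays and an adversary who fixes the means in advance. We do not know the rate when an expensive play must run to completion. The exact logarithmic factors also remain open.

## References

[1] K. Kandasamy, G. Dasarathy, J. Schneider and B. Póczos. The multi-fidelity multi-armed bandit. NIPS, 2016.

[2] R. Poiani, A. M. Metelli and M. Restelli. Multi-fidelity best-arm identification. NeurIPS, 2022.

[3] X. Wang, Q. Wu, W. Chen and J. C. S. Lui. Multi-fidelity multi-armed bandits revisited. arXiv:2306.07761, 2023.

[4] R. Poiani, R. Degenne, E. Kaufmann, A. M. Metelli and M. Restelli. Optimal multi-fidelity best-arm identification. arXiv:2406.03033, 2024.

[5] M. Lu, H. Hong, H. Wang and Y. Lin. Beyond static bias: adaptive multi-fidelity bandits with improving proxies. arXiv:2605.08558, 2026.

[6] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

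[7] T. Kocák, G. Neu and M. Valko. Online learning with noisy side observations. AISTATS, 2016.

[8] A. Resler and Y. Mansour. Adversarial online learning with noise. ICML, 2019.

[9] Y. Bar-On and Y. Mansour. Non-stochastic bandits with evolving observations. arXiv:2405.16843, 2024.

[10] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. COLT, 2013.

[11] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. Journal of Computer and System Sciences, 2005.

[12] M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. IEEE Transactions on Information Theory, 2002.

[13] T.-L. Dao, T.-T. Nguyen, C. Deremble, Y. Lempérière, J.-P. Bouchaud and M. Potters. Tail protection for long investors: trend convexity at work. Preprint, 2016.

[14] C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. STOC, 2010.

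[15] M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

## Appendix A: Upper Bound

If $h\ge\Lambda$, then $R(\Lambda)\le h$ and Theorem 1 holds. So assume $h<\Lambda$. We use only the weaker bias assumption of Theorem 1.

We may generate the noise of screening steps and of momentum steps from two independent Gaussian sequences. Let $\mathcal G$ be generated by all the coins $S_t$, and by the arms and observations of the screening steps. Algorithm 1 never uses the outcome of a momentum step. So the weights, epochs and phases are $\mathcal G$-measurable. The variables $U$ and the random inputs of Algorithm 2, including its noise, are independent of $\mathcal G$.

Define
$$y^{(m)}_t(k)=\mu^{(m)}_{k,t}-\langle p_t,\mu^{(m)}_t\rangle\in[-1,1],\qquad g^{(m)}_t(k)=2(1-S_t)\,y^{(m)}_t(k)\in[-2,2].$$
We drop the superscript when $m=M$. When the arm $k$ is understood, $g(J)$ means $\sum_{t\in J}g_t(k)$, and similarly for the other sequences. From the definitions,
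$$\mathbb E[\hat y_t\mid\text{past}]=y^{(i)}_t,\qquad\qquad\langle w_t,\hat y_t\rangle=\langle w_t,g_t\rangle=0.\tag{3}$$

We use the following Bernstein-type bound twice.

**Lemma 4.** *Let $Y_t=\xi_t(\nu_t+\sqrt{v_t}Z_t)$ be a finite sequence adapted to $(\mathcal F_t)$. Suppose that, given $\mathcal F_{t-1}$, $Z_t$ is a standard Gaussian independent of $(\xi_t,\nu_t,v_t)$. Suppose also that, almost surely, $|\nu_t|\le1\le v_t$, $|\xi_t|\sqrt{v_t}\le b$ and $\sum_t\mathbb E[\xi_t^2v_t\mid\mathcal F_{t-1}]\le6b^2$. Then*
$$\mathbb P\Big(\Big|\sum_t\big(Y_t-\mathbb E[Y_t\mid\mathcal F_{t-1}]\big)\Big|\ge x\Big)\le200\exp\big(-x/(2b)\big).$$

*Proof.* Let $\theta=\pm1/(2b)$. Integrating out $Z_t$ turns $\exp(\theta Y_t)$ into $\exp(z)$, where $z=\theta\xi_t\nu_t+\theta^2\xi_t^2v_t/2$. We have $|z|\le\frac54|\theta\xi_t|\sqrt{v_t}\le1$, so $\exp(z)\le1+z+z^2$. Hence
$$\mathbb E[\exp(\theta Y_t)\mid\mathcal F_{t-1}]\le\exp\big(\theta\,\mathbb E[Y_t\mid\mathcal F_{t-1}]+3\theta^2\,\mathbb E[\xi_t^2v_t\mid\mathcal F_{t-1}]\big).$$
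Markov's inequality for the associated supermartingale bounds each tail by $\exp(4.5-x/(2b))$. ∎

### A.1 The screening steps

**Lemma 5.** *The following hold on every run.*

*(a) We have $W_t\in[1/2,2]$, and the epochs of each phase have total weight at most $3$.*

*(b) For every arm, fidelity $m$ and interval $J$ within a phase, $|y^{(m)}(J)-y(J)|\le5\zeta^{(m)}\Lambda$.*

*(c) We have $\sum_ew_e\ell_e\le2\Lambda$, and the epochs that fire have total weight at least $P-2$.*

*Proof.* (a) The epochs closed before the last step of a phase have total weight less than $1$. Each closing changes a weight by a fraction at most $\exp(2\eta h)-1\le10^{-4}$. So $\sum\|w_{t+1}-w_t\|_1\le10^{-4}$, where the sum is over consecutive steps of the phase. The phase starts with $W_t=1$, which gives the first claim. Its first $K$ epochs have total weight $1$. Each later epoch has at most twice the weight of the closed epoch it replaces. This gives the second claim.

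(b) Since $\|p_{t+1}-p_t\|_1\le4\|w_{t+1}-w_t\|_1$, we have $\sum\|p_{t+1}-p_t\|_1\le1$ within a phase. Let $B_t=\sum_{s\le t}(\mu^{(m)}_s-\mu_s)$, so that $\|B_t\|_\infty\le\zeta^{(m)}\Lambda$. For $J=[s,s']$, summation by parts gives
$$\sum_{t\in J}\langle p_t,B_t-B_{t-1}\rangle=\langle p_{s'},B_{s'}\rangle-\langle p_s,B_{s-1}\rangle-\sum_{t=s}^{s'-1}\langle p_{t+1}-p_t,B_t\rangle.$$
This is at most $3\zeta^{(m)}\Lambda$ in absolute value. The arm's own bias contributes at most $2\zeta^{(m)}\Lambda$.

(c) First, $\sum_ew_e\ell_e=\sum_tW_t\le2\Lambda$. In each phase except possibly the last, the epochs that fire or expire have total weight at least $1$. An expired epoch has $w_e\le\ell_e/(K\Lambda)$, and the lengths of all epochs sum to $K\Lambda$. So the expired epochs of the whole game have total weight at most $1$. ∎

**Lemma 6.** *There is an event $\mathcal E\in\mathcal G$ of probability at least $1-\Lambda^{-2}$ on which every epoch $e$ satisfies the following.*

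*(a) We have $|\hat y(e)|\le2h$, and $|g(J)|\le2h$ for every initial segment $J$ of $e$. If $e$ fires, then $|g(e)|\ge h/2$.*

*(b) For every level $j$ and interval $J\subseteq e$ of length $2^j$,*
$$|g^{(m(j))}(J)-g(J)|\le d_j:=5\rho^2\Lambda+13\rho\sqrt{2^j\Lambda L}.$$

*Proof.* Fix an arm $k$ and steps $s\le s'$. Let $\chi_t$ indicate that an epoch $e$ of arm $k$ starts at step $s$ and contains step $t$. This is determined before step $t$. We apply Lemma 4 to $\chi_t\hat y_t(k)$ for $s\le t\le s'$, with
$$v_t=\lambda^{(i)},\qquad \xi_t=2\chi_tS_t\,\frac{\mathbb 1\{I_t=k\}-p_t(I_t)}{q_t(I_t)}.$$
Since $q_t\ge p_t/2+\rho/K$, we have $|\xi_t|\le2K/\rho$. So (1) gives $|\xi_t|\sqrt{v_t}\le2\Gamma$. When $\chi_t=1$,
$$\mathbb E[\xi_t^2\mid\text{past}]\le\frac2{q_t(k)}+4\le\frac6{q_t(k)}\le\frac{24}{w_e+\rho/K}.\tag{4}$$
The epoch lasts at most $w_eK\Lambda+1\le(w_e+\rho/K)K\Lambda$ steps. The variance sum is therefore at most $24K\Lambda\lambda^{(i)}\le24\Gamma^2$.

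Take $b=2\Gamma$ and $x=40\Gamma L$, and use a union bound over $(k,s,s')$. Except with probability $200K\Lambda^2(K\Lambda)^{-10}\le1/(2\Lambda^2)$, every initial segment $J$ of every epoch satisfies
$$|\hat y(J)-y^{(i)}(J)|\le40\Gamma L.\tag{5}$$

Next, $g^{(m)}_t(k)-y^{(m)}_t(k)=(1-2S_t)y_t^{(m)}(k)$ is a martingale difference bounded by $1$. Apply Azuma's inequality to each arm, each interval $J$, and each $m\in\{M,m(0),\dots,m(n-1)\}$. There are at most $K\Lambda^3$ choices. Except with probability $2K\Lambda^3(K\Lambda)^{-8}\le1/(2\Lambda^2)$, all of them satisfy
$$|g^{(m)}(J)-y^{(m)}(J)|\le4\sqrt{|J|L}.\tag{6}$$
Let $\mathcal E$ be the event that (5) and (6) hold.

For (a), combine (5), Lemma 5(b) and (6). Since $\Gamma\ge\sqrt\Lambda$, every initial segment has
$$|\hat y(J)-g(J)|\le40\Gamma L+5\Gamma+4\sqrt{\Lambda L}\le49\Gamma L\le h/4.$$
A proper initial segment has $|\hat y(J)|<h$, and hence $|g(J)|\le5h/4$. The last step adds at most $2$ to $|g|$. So $|g(e)|\le5h/4+2\le 2h$ and $|\hat y(e)|\le3h/2+2\le2h$. If $e$ fires, then $|g(e)|\ge3h/4$.

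For (b), Lemma 5(b) and two uses of (6) bound the difference by $5\zeta^{(m(j))}\Lambda+8\sqrt{2^jL}$. Now use (2) and $\rho\sqrt\Lambda\ge1$. ∎

**Lemma 7.** *For every arm $k$, $\ \mathbb E\sum_ty_t(k)\le10^5h\log K+2\cdot10^{-4}h\,\mathbb E[P]+4$.*

*Proof.* On $\mathcal E$, no weight update is clipped. Let $W'$ be the total weight at the end of a phase, before rescaling. Summing over the epochs of that phase,
$$W'=1+\sum_ew_e\big(\exp(\eta\hat y(e))-1\big)\le1+\eta\sum_ew_e\hat y(e)+\eta^2\sum_ew_e\hat y(e)^2\le1+12\eta^2h^2.$$
The linear term vanishes by (3). The quadratic term is bounded by Lemmas 5(a) and 6(a). The final weight of arm $k$ is $K^{-1}\exp(\eta\sum_t\hat y_t(k))$ divided by the product of the $W'$, and it is at most $1$. So on $\mathcal E$,
$$\sum_t\hat y_t(k)\le\eta^{-1}\log K+12\eta h^2P.$$

As in (4), $\mathbb E[\hat y_t(k)^2]\le12K\lambda^{(i)}/\rho\le6\Lambda$. The conditional means are bounded by $1$, so $\sum_t\hat y_t(k)$ has $L^2$ norm at most $(1+\sqrt6)\Lambda\le4\Lambda$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes at most $4$ to its expectation.

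By (3), that expectation equals $\mathbb E\sum_ty^{(i)}_t(k)$. Lemma 5(b), applied to each phase, gives $\sum_ty_t(k)\le\sum_ty_t^{(i)}(k)+5\Gamma P$. Finally, $12\eta h^2+5\Gamma\le2\cdot10^{-4}h$. ∎

### A.2 The momentum steps

We begin with a deterministic inequality.

**Lemma 8.** *Let $g_0,\dots,g_{\ell-1}\in[-2,2]$ with $\ell\le2^n$, and set $g_u=0$ for $u\ge\ell$. Let $\mathcal R_j$ be the set of right blocks of level $j$ that meet $[0,\ell)$. For $J\in\mathcal R_j$, let $J'$ be its sibling, and let $\delta_J$ be any number with $|\delta_J|\le d_j$. Then*
$$\sum_{j=0}^{n-1}\kappa_j\sum_{J\in\mathcal R_j}\big(g(J')+\delta_J\big)g(J)\ \ge\ \frac12\Big(\sum_ug_u\Big)^2-400\,n^2L\rho^2\Lambda\,\ell.$$

*Proof.* For $0\le j\le n$, let $Q_j$ be the sum of $g(J)^2$ over all blocks of level $j$. Then $Q_0\le4\ell$ and $Q_n=(\sum_ug_u)^2$. Expanding squares gives $Q_{j+1}-Q_j=2\sum_{J\in\mathcal R_j}g(J')g(J)$. So the terms without $\delta_J$ sum to
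$$\frac12\sum_{j=0}^{n-1}\kappa_j(Q_{j+1}-Q_j)=\frac{\kappa_{n-1}}2Q_n-Q_0+\frac1{2n}\sum_{j=1}^{n-1}Q_j\ \ge\ \frac12Q_n-6\ell+\frac1{2n}\sum_{j=0}^{n-1}Q_j.$$
For the other terms, use $\kappa_j\le2$ and $2xz\le2nx^2+z^2/(2n)$ to get
$$\kappa_j|\delta_J||g(J)|\le10\rho^2\Lambda|g(J)|+338\,n\rho^22^j\Lambda L+\frac{g(J)^2}{2n}.$$
We have $\sum_{J\in\mathcal R_j}|g(J)|\le2\ell$. Also $|\mathcal R_j|\le\ell/2^j$, since the siblings are disjoint subsets of $[0,\ell)$. These terms therefore total at most
$$20n\rho^2\Lambda\ell+338n^2L\rho^2\Lambda\ell+\frac1{2n}\sum_{j=0}^{n-1}Q_j.$$
Subtract, and use $\rho^2\Lambda\ge1$ and $L\ge1$. ∎

Given $\mathcal G$ and the past, a momentum step in a marked epoch of arm $k$ has expected reward $\langle p_t,\mu_t\rangle+\pi_ty_t(k)$. The total excess over $p_t$ is thus
$$\Phi=\frac12\sum_{e\text{ marked}}\ \sum_{t\in e}\pi_tg_t,$$
where $g_t$ refers to the arm of $e$. We define $A_t$ and $\pi_t$ by the same formulas at screening steps, where $g_t=0$.

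**Lemma 9.** $\ \mathbb E[\Phi]\ge h\,\mathbb E[P]/1920-h$.

*Proof.* Condition on $\mathcal G$, at an outcome in $\mathcal E$, and on a given epoch $e$ being marked. Write $\mathbb E_e$ for this conditional expectation. The endpoints of $e$ and all the sequences $g^{(m)}$ are now fixed. Given the earlier momentum steps, $\hat g_{j,s}$ has mean $g^{(m(j))}_s$. Hence
$$\bar A_t:=\mathbb E_e[A_t]=\sum_j\kappa_j\,g^{(m(j))}(J_j(t)).$$
Group the sum $\sum_{t\in e}\bar A_tg_t$ by right blocks. Lemmas 6(b) and 8 then give
$$\sum_{t\in e}\bar A_tg_t\ge\tfrac12g(e)^2-400n^2L\rho^2\Lambda\ell_e.\tag{7}$$

We next bound $\bar A_t$. The coefficients $\kappa_j$ of the blocks $J_j(t)$ increase with time and are at most $2$. So $\sum_j\kappa_jg(J_j(t))$ is a nonnegative combination, with total coefficient at most $2$, of sums of $g$ over subintervals of $e$ ending at $t-1$. Each such sum is at most $4h$ in absolute value, by Lemma 6(a). Since $d_j\le18\Gamma L$,
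$$|\bar A_t|\le8h+36nL\Gamma\le9h.$$

Now fix $t$ and consider the martingale sum $A_t-\bar A_t$. Each earlier step $s$ of the epoch appears once, at the level $j$ for which $s\in J_j(t)$. In the notation of Lemma 4, it has $v_s=\lambda^{(m(j))}\le\Gamma^2/2^j$ and $|\xi_s|\le16n$. Moreover $\xi_s\ne0$ with conditional probability at most $1/n$. The variance sum is therefore at most
$$\sum_{j=0}^{n-1}2^j\cdot\frac{(16n)^2}n\cdot\frac{\Gamma^2}{2^j}=(16n\Gamma)^2.$$
Apply Lemma 4 with $b=16n\Gamma$ and integrate the tail. This gives
$$\mathbb E_e\big|[A_t]_{10h}-A_t\big|\le\mathbb E_e\big(|A_t-\bar A_t|-h\big)_+\le6400\,n\Gamma\exp\Big(-\frac h{32n\Gamma}\Big)\le\frac h\Lambda.\tag{8}$$

Given $\mathcal G$, epoch $e$ is marked with probability $w_e/3$. By (7) and (8), on $\mathcal E$,
$$\mathbb E[\Phi\mid\mathcal G]\ge\frac1{12}\sum_ew_eg(e)+\frac1{240h}\sum_ew_e\Big(\frac{g(e)^2}2-400n^2L\rho^2\Lambda\ell_e-\frac{2h\ell_e}\Lambda\Big).$$
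The first sum is zero by (3). By Lemmas 5(c) and 6(a), the rest is at least
$$\frac1{240h}\Big(\frac{(P-2)h^2}8-800n^2L\Gamma^2-4h\Big)\ge\frac{h(P-2)}{1920}-\frac h{120}.$$
On every run, $\Phi\ge-\Lambda$ and $P\le\Lambda$. Since $\mathcal E$ fails with probability at most $\Lambda^{-2}$,
$$\mathbb E[\Phi]\ge\frac{h(\mathbb E[P]-3)}{1920}-\frac h{120}-1\ge\frac{h\,\mathbb E[P]}{1920}-h.\qquad∎$$

### A.3 Proof of Theorem 1

A screening step has expected reward $\langle q_t,\mu_t\rangle\ge\langle p_t,\mu_t\rangle-\rho$. Let $k_\star$ be a best arm, which is fixed in advance. By Lemmas 7 and 9,
$$\mathbb E[R(\Lambda)]\le\mathbb E\sum_ty_t(k_\star)+\Gamma-\mathbb E[\Phi]\le10^5h\log K+4+\Gamma+h+\Big(2\cdot10^{-4}-\frac1{1920}\Big)h\,\mathbb E[P].$$
The last term is negative. Substituting $h=10^5nL\rho\Lambda$ proves the theorem. ∎

**Unknown capital:** Under Assumption 1, restart MF-EXP on segments of lengths $2,4,8,\dots$. Within a segment of length $\Lambda'$, the cumulative bias is at most $\min\{1,3\zeta^{(m)}\}\Lambda'$. Running with these bias bounds at most triples $\rho$. An unfinished segment can be padded with zero means, which does not change its regret. As a function of the capital, $\rho$ is nonincreasing and $\sqrt\Lambda\,\rho$ is nondecreasing. So the bounds for the segments sum geometrically, and Theorem 1 holds for all $\Lambda$ at once with a larger $C$.

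## Appendix B: Lower Bound

Fix a strategy and a fidelity $m$. Write $\lambda=\lambda^{(m)}$, $\varepsilon=\varepsilon^{(m)}$ and $\zeta=\zeta^{(m-1)}$. Every mean not specified below equals $1/2$.

**The term $\alpha$.** Let $d=\min\{\zeta,\sqrt K\varepsilon\}/4$. In instance $k$, arm $k$ has mean $1/2+d$ at all fidelities $m$ and above. This instance is stationary and satisfies Assumption 1. In instance $0$, all means are $1/2$.

Let $T_k$ count the steps spent on arm $k$. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_k)\le\mathbb E_0[T_k]d^2/(2\lambda)$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_k\mathbb E_k[T_k]\le\frac\Lambda K+\frac{\Lambda d}2\sqrt{\frac\Lambda{K\lambda}}\le\frac{5\Lambda}8.$$
So some instance has expected regret at least $3d\Lambda/8$. Maximising over $m$ gives $3\alpha\Lambda/32$.

**The term $\beta$.** Let $z=\min\{\zeta,\varepsilon\}$, so that the $m$th term of $\beta$ is $\sqrt{z\varepsilon}$. Put $H=\lfloor\Lambda/2\rfloor\ge\Lambda/3$ and $\tau=\lfloor Hz/\varepsilon\rfloor$.

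If $\tau=0$, then $\sqrt{z\varepsilon}\le\sqrt{3/\Lambda}\le\sqrt3\,\alpha$, and the first part already gives the required bound. Otherwise let $N=\lfloor H/\tau\rfloor$ and $\Delta=\varepsilon/4$. Then
$$\tau\ge\frac{Hz}{2\varepsilon},\qquad \frac H2\le N\tau\le H.$$

Split the last $N\tau$ steps into $N$ blocks of length $\tau$. Draw independent uniform signs $\sigma_1,\dots,\sigma_N$, and set $\sigma_0=0$. In block $b$, arm $1$ has mean
$$\tfrac12+\Delta\sigma_b\ \text{ at fidelities}\ge m,\qquad\qquad\tfrac12+\Delta\sigma_{b-1}\ \text{ at fidelities}<m.$$
After $u$ steps of block $b$, the cumulative bias of a lower fidelity has absolute value
$$\Delta\,|(\tau-u)\sigma_{b-1}+u\sigma_b|\le\Delta\tau\le zH.$$
Every such step has $t\ge H$, so Assumption 1 holds for all choices of signs.

We first bound what the strategy can earn. Condition on $\sigma_1,\dots,\sigma_{b-1}$, and consider the history up to the end of block $b$. Its laws under $\sigma_b=\pm1$ differ only through observations of arm $1$ in block $b$ at fidelities $m$ and above. Their KL divergence is at most $2\tau\Delta^2/\lambda$, so their total variation distance is at most $\Delta\sqrt{\tau/\lambda}$.

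Let $T\le\tau$ count the steps of block $b$ spent on arm $1$. It follows that $\mathbb E[\sigma_bT]\le\frac\tau2\Delta\sqrt{\tau/\lambda}$. Summing over blocks, the strategy's expected reward exceeds $\Lambda/2$ by at most
$$\frac{\Delta\tau\sqrt N}2\cdot\Delta\sqrt{\frac{N\tau}\lambda}\le\frac{\Delta\tau\sqrt N}8.$$

Let $D=\sum_b\sigma_b$. Hölder's inequality gives $\mathbb E|D|\ge(\mathbb ED^2)^{3/2}/(\mathbb ED^4)^{1/2}\ge\sqrt{N/3}$. The best arm's expected reward therefore exceeds $\Lambda/2$ by $\Delta\tau\,\mathbb E[D_+]\ge\Delta\tau\sqrt N/(2\sqrt3)$. Averaged over the signs, the regret is at least
$$0.16\,\Delta\sqrt{\tau\cdot N\tau}\ \ge\ 0.16\cdot\frac\varepsilon4\cdot\frac H2\sqrt{\frac z\varepsilon}\ \ge\ \frac{\Lambda\sqrt{z\varepsilon}}{150}.$$
Some fixed choice of signs does at least as badly. Maximising over $m$ and combining the two parts proves Theorem 2. ∎

## Appendix C: Proof of Corollary 3

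By Theorems 1 and 2, it suffices to minimise $\rho$ over the approximations. We have $\varepsilon^{(F+1)}=1$, and $\varepsilon^{(m)}=\min\{1,(\zeta^{(m)})^{-a/2}\Lambda^{-1/2}\}$ for $m\le F$. Put $s_0=0$, so that $s_{j+1}=1+(a/2)s_j$.

*Lower bound on $\rho$.* We may assume $\rho<1$. Take $i$ as in (1), and let $m'$ be the first fidelity with $\varepsilon^{(m')}=1$. Then $i<m'\le F+1$. Set $\theta=\rho^{-a}\Lambda^{-1/2}$. For $i\le m<m'$, (1) gives
$$\varepsilon^{(m)}=(\zeta^{(m)})^{-a/2}\Lambda^{-1/2}\ge\theta\,(\varepsilon^{(m+1)})^{a/2}.$$
Iterating, $\rho\ge\varepsilon^{(i)}\ge\theta^{s_{m'-i}}$. This forces $\theta<1$, and hence $\rho\ge\theta^{s_F}$. Rearranging gives $\rho\ge\Lambda^{-r_F}$.

*Upper bound on $\rho$.* Let $x=\Lambda^{-r_F}$ and $\theta=x^{-a}\Lambda^{-1/2}=x^{1/s_F}$. Choose $\zeta^{(m)}=x^2\theta^{-s_{F-m}}$ for $1\le m\le F$. These biases are decreasing and at most $x$. They give $\varepsilon^{(m)}=\theta^{s_{F+1-m}}$. So $\varepsilon^{(1)}=x$, and $\zeta^{(m)}\varepsilon^{(m+1)}=x^2$ for every $m\le F$. Therefore $\beta\le x$ and $\alpha\le\sqrt K\,x$.

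*Stationary rewards.* By Section 4.2, the relevant quantity is $\alpha$. If $\alpha<1$, the first fidelity with $\zeta^{(m)}\le\alpha$ has $\varepsilon^{(m)}\le\alpha$. Hence $\alpha^{-a/2}\Lambda^{-1/2}\le\alpha$, which means $\alpha\ge\Lambda^{-1/(a+2)}$. Conversely, including one approximation with bias $\Lambda^{-1/(a+2)}$ gives $\alpha\le\sqrt K\,\Lambda^{-1/(a+2)}$. ∎
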